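# The Limits of Truth Discovery: A Sharp Threshold in Source Bias

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truth discovery methods for continuous data usually alternate between averaging the sources and giving more weight to those that lie closer to the current average. We determine how accurate this principle can be when there are many entities. Each of $S$ sources has an unknown noise level and a symmetric random bias of size at most $\gamma$ times that level, and $m$ of them have noise level at most one. For $\gamma<1$, the principle attains the optimal squared error, of order $1/m$. For $\gamma>1$, the best squared error it can guarantee has order
$$\frac1m\Big(\frac Sm\Big)^{\frac{\gamma^2-1}{\gamma^2+1}},$$
and it has no finite guarantee once $m$ is below a constant multiple of $S^{(1-\gamma^{-2})/2}$. The lower bound covers every run that starts at the plain average, with any number of rounds, even if its weights are chosen with knowledge of the truth. We give a matching iteration that contracts geometrically from every initial point. We also show that a method outside the principle attains $1/m$ for every $\gamma$.

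**CCS Concepts:** Information systems → Data mining

**Keywords:** Truth Discovery; Source Bias; Minimax Rate; Phase Transition

## 1. INTRODUCTION

Websites, sensors and crowd workers often report different values for the same entities. Averaging their claims ignores the fact that some sources are far more accurate than others. *Truth discovery* methods [9, 10, 12, 20] try to exploit this fact by repeating two steps:

(i) estimate the truths by a weighted average of the claims;

(ii) reweight the sources, favoring those whose claims are close to the estimate.

Xiao et al. [18] pointed out that this procedure had no guarantee of convergence to the truths. They modeled each source by a random bias plus Gaussian noise, designed an EM algorithm for that model, and stated a local error bound of order $S^{-1/2}$ for $S$ sources. The plain average has the same order of error. The question about the procedure itself therefore remains: *when do steps (i) and (ii) reach the accuracy that the reliable sources make possible?*

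We answer it for all weighting rules at once. Call a method *monotone* if it starts at the plain average and never gives less weight to a source that has been closer than another in every round so far. Let $\gamma$ bound the ratio of a source's bias to its noise level. If $\gamma<1$, a monotone method is as accurate, up to a constant, as one that knows which sources are good. If $\gamma>1$, every monotone method loses a polynomial factor, which we determine up to a constant. In fact, there is an instance in which polynomially many sources are essentially exact, yet no monotone method improves on the mean squared error of the plain average by more than a constant factor. All errors in that instance are independent across sources and symmetric about the truth.

A heuristic calculation locates the threshold. Suppose every source has noise level one and adds an offset $+\gamma$ or $-\gamma$ to all its claims. If the estimate is too high by a small amount $b$, the sources that report too high look more reliable. Weights proportional to $(\text{distance})^{-q}$ then turn $b$ into about $q\gamma^2b/(1+\gamma^2)$. The efficient exponent $q=2$ thus becomes unstable at $\gamma=1$.

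The main difficulty is to rule out every other choice of weights. We do so by constructing a set of wrong answers that no monotone update can leave. For the matching upper bound, we combine two power weights and control their fluctuations over all estimates and all scales simultaneously.

Section 2 reviews earlier work. Section 3 gives the model and the algorithms, Section 4 states the guarantees, and Section 5 evaluates them in several scenarios. Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

For continuous data, CRH [10], CATD [9] and GTM [20] differ mainly in the decreasing function that converts a source's residual into its weight. The survey [12] describes many variants. Ding, Gao and Xu [6] and Li, Xu and Ye [11] approximate the global optima of truth discovery objectives, which does not by itself bound the distance to the truths. Meir et al. [14] estimate reliability from distances between sources and show how bias enters that estimate.

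A second line of work estimates a common mean from samples with unknown variances. For unbiased spherical Gaussian sources, Chierichetti et al. [2] match the known-variance rate, with the best source omitted, in logarithmic dimension. Compton and Valiant [3] do so up to logarithms in dimension two. Other results treat symmetric unimodal errors [15], arbitrary Gaussian covariances [5], and adaptation by empirical Bayes [8]. The sharp results in this line assume Gaussian or unimodal errors, and a source with a random offset need have neither.

Our benchmark of $m$ good sources is the subset-of-signals model of Liang and Yuan [13]. In one dimension they prove that iterative truncation has error $O(\sqrt{S\log S}/m)$ when $m\gtrsim\sqrt{S\log S}$. Iterative trimming is analyzed in [19].

Several ingredients come from earlier work. Diakonikolas et al. [5] observe that filtering by distance from an inaccurate center creates a bias proportional to the center's error. A floor on distances is used in smoothed Weiszfeld iterations [16]. Splitting an update into a contraction and a sampling error follows [1, 18]. Measuring a variable's private noise by its residual against the others goes back to Guttman [7]. To our knowledge, neither a lower bound for all monotone methods nor the threshold in $\gamma$ has appeared before.

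## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** Each source $s=1,\dots,S$ gives a vector $X^s\in\mathbb R^N$ of claims on $N$ entities.

**Output.** An estimate of the vector $\mu\in\mathbb R^N$ of truths.

**Task.** Make the error small in the root-mean-square norm, $\|x\|^2=N^{-1}\sum_nx_n^2$. The inner product $\langle\cdot,\cdot\rangle$ has the same normalization.

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change between lines. We write $\asymp$ for equality up to such constants. Logarithms are natural.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\eta^s,\ \sigma_s$ | bias and noise level of source $s$ |
| $\sigma_{(m)}$ | the $m$-th smallest noise level |
| $\gamma$ | bound on the bias-to-noise ratio |
| $\bar X$ | plain average of the claims |
| $p$ | $\min\{2,\,1+\gamma^{-2}\}$ |
| $\epsilon_m$ | $S^{-1/2}(S/m)^{1/p}$ |

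### 3.2 Biased-Source Model

Fix $\gamma>0$. In a *$\gamma$-model*,
$$X^s=\mu+\eta^s+\sigma_sZ^s,\qquad Z^s\sim\mathrm{Normal}(0,I_N),\qquad \|\eta^s\|\le\gamma\sigma_s. \tag{1}$$
All the vectors $\eta^s$ and $Z^s$ are independent, and $\eta^s$ has the same law as $-\eta^s$. The numbers $\sigma_s>0$ and the laws of the biases are unknown and otherwise arbitrary.

The source model of [18] is the case of equal noise levels and biases uniform on a cube. Model (1) also allows a bias that persists across entities, like that of a miscalibrated thermometer.

### 3.3 Monotone Methods

**Definition 1.** A *monotone run* is a sequence with $\theta^0=\bar X$ and $\theta^{t+1}=\sum_sw^t_sX^s$, where each $w^t$ is a probability vector such that
$$w^t_s\ge w^t_{s'}\quad\text{whenever}\quad\|X^s-\theta^i\|<\|X^{s'}-\theta^i\|\ \text{ for all }i\le t.$$
A *monotone method* outputs an iterate or a limit point of such a run.

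The weights may be randomized, vary between rounds, and depend on all the data. With squared Euclidean loss and initialization at the average, the class contains CRH, CATD, and GTM with a flat prior on the truths. It also contains iterative trimming, mean shift, Weiszfeld's iteration for the geometric median, and damped versions of these.

### 3.4 Algorithms

The first algorithm is monotone when started at $\bar X$. Given $m$ and $\gamma\ne1$, put $\kappa=(S/m)^{1/p}$, $K=16\sqrt{1+\gamma^2}$, and
$$\omega(x)=x^{-p_1}+x^{-p_2},\qquad (p_1,p_2)=\begin{cases}(2,\,2),&\gamma<1,\\ (p-1/\log S,\ 1+\gamma^{-4}),&\gamma>1.\end{cases}$$

> **Algorithm 1** (power weighting)
>
> **Input:** claims $X^1,\dots,X^S$, parameters $\gamma$ and $m$, and a point $\theta^0$.
>
> For $t=0,1,\dots$:
> 1. Compute $r_s=\|X^s-\theta^t\|$ and the $m$-th smallest value $r_{(m)}$.
> 2. Let $\tau$ be the least element of $2^{\mathbb Z}$ with $\tau\ge Kr_{(m)}$.
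> 3. Set $w_s=\omega\big(\max\{r_s,\tau\}/(\kappa\tau)\big)$.
> 4. Set $\theta^{t+1}=\sum_sw_sX^s/\sum_sw_s$.

A round takes $O(SN)$ operations. For $\gamma<1$, this is inverse-variance weighting with a floor. The second algorithm is not monotone and has no parameters.

> **Algorithm 2** (affine-hull weighting)
> 1. Let $h_s$ be the distance from $X^s$ to the affine hull of the other claim vectors.
> 2. Return $\hat\mu=\sum_sh_s^{-2}X^s/\sum_sh_s^{-2}$.

## 4. THEORETICAL ANALYSIS

Property 1 bounds the accuracy of all monotone methods. Property 2 shows that Algorithm 1 attains this bound, and Property 3 shows that Algorithm 2 escapes it. Theorem 1 combines the three.

*Limits of monotone methods*

**Property 1.** *Let $\gamma>1$, $S\ge C$, $N\ge CS\log^3S$ and $0<\sigma_*\le1/S$. There is a $\gamma$-model, with every bias constant across entities, in which:*

*(a) at least $cS^{1-p/2}$ sources have no bias and noise level $\sigma_*$, and $\sigma_{(m)}\le C/\epsilon_m$ for every $m$;*

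*(b) $\mathbb E\|\bar X-\mu\|^2\le C$;*

*(c) with probability at least $c$, every iterate of every monotone run satisfies $\|\theta^t-\mu\|\ge1/2$.*

*Proof.* See Appendix A. ∎

The event in (c) covers all runs simultaneously, including those whose weights are chosen with knowledge of $\mu$. By (b) and (c), no monotone method beats the mean squared error of $\bar X$ by more than a constant factor, however small $\sigma_*$ is.

*Convergence of Algorithm 1*

**Property 2.** *Let $\gamma\neq1$ and $0<\delta\le1/2$. Suppose that*
$$C\log S\le m\le S,\qquad \epsilon_m^2\log(1/\delta)\le c,\qquad N\ge C\log^2S\,\log(S/\delta).$$
*In every $\gamma$-model, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\theta^t-\mu\|\le\Big(1-\frac c{\log S}\Big)^t\|\theta^0-\mu\|+C\sigma_{(m)}\epsilon_m\sqrt{\log(1/\delta)} \tag{2}$$
*for all $\theta^0\in\mathbb R^N$ and all $t\ge0$.*

*Proof.* See Appendix B. ∎

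The bound has the form sought in [18]. It is global, and it places no limit on the noise levels of the other $S-m$ sources.

*Accuracy of Algorithm 2*

**Property 3.** *Let $\gamma>0$, $S\ge2$, $0<\delta\le1/2$ and $N\ge C(S+\log(1/\delta))$. In every $\gamma$-model, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|^2\le\frac{C\log(1/\delta)}{\sum_{s\ge2}\sigma_{(s)}^{-2}}.$$

*Proof.* See Appendix C. ∎

*The minimax rates*

Let $R_{\rm mon}(m)$ be the infimum of all $R$ for which some monotone method has squared error at most $R$, with probability at least $1-\delta$, in every $\gamma$-model with $\sigma_{(m)}\le1$. Define $R_{\rm all}(m)$ in the same way over all estimators.

**Theorem 1.** *Let $\gamma\ne1$, and let $\delta=\delta(\gamma)$ be a sufficiently small constant. Suppose that $S\ge C$, $N\ge CS\log^3S$ and $C\log S\le m\le S$. Then $R_{\rm all}(m)\asymp1/m$, and the following hold.*

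1. *If $\gamma<1$, then $R_{\rm mon}(m)\asymp1/m$.*
2. *If $\gamma>1$ and $m\ge CS^{(1-\gamma^{-2})/2}$, then*
$$R_{\rm mon}(m)\asymp\frac1m\Big(\frac Sm\Big)^{\frac{\gamma^2-1}{\gamma^2+1}}.$$
3. *If $\gamma>1$ and $m\le cS^{(1-\gamma^{-2})/2}$, then $R_{\rm mon}(m)=\infty$.*

*Proof.* See Appendix D. ∎

## 5. SCENARIOS

We report no experiments. Table 2 evaluates Theorem 1 at three bias levels, up to constants.

**Table 2: Squared error with $m$ good sources among $S$**

| Bias-to-noise ratio | Best monotone method | No monotone guarantee when | Best method |
|---|---|---|---|
| $\gamma<1$ | $1/m$ | never, for $m\ge C\log S$ | $1/m$ |
| $\gamma=\sqrt3$ | $S^{1/2}/m^{3/2}$ | $m\le cS^{1/3}$ | $1/m$ |
| $\gamma=3$ | $S^{4/5}/m^{9/5}$ | $m\le cS^{4/9}$ | $1/m$ |

**Result Analysis.** Below the threshold, adding poor sources does not affect the order of the guarantee. Above it, poor sources can hide the good ones, and the guarantee worsens as $S$ grows with $m$ fixed. As $\gamma\to\infty$, the exponent approaches that of $S/m^2$. Up to a logarithm, this is the squared error proved for iterative truncation in [13].

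## 6. CONCLUSIONS

Favoring sources close to the current estimate is optimal, up to a constant, when biases are smaller than the noise. When they can be larger, it loses a polynomial factor that no choice of monotone weights removes. The loss is due to the principle, since comparing each source with the affine hull of the others avoids it.

The lower bound has a definite scope. It concerns Euclidean distances, weighted means and initialization at the average. It requires $N\ge CS\log^3S$, and its probability is a constant that may be small. Algorithm 1 takes $\gamma$ and $m$ as inputs. We leave open the exact order at $\gamma=1$, lower bounds for fewer entities, and aggregation by weighted medians.

## APPENDIX

In Appendices A–C we translate the data so that $\mu=0$. Write $\Gamma=1+\gamma^2$. We use three standard facts.

- **Bounded differences** [17]. If changing the $s$-th of several independent variables changes $F$ by at most $d_s$, then $\mathbb P[F>\mathbb EF+u]\le\exp(-2u^2/\sum_s d_s^2)$.
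- **Sudakov–Fernique** [17]. If every increment of one centered Gaussian process has variance at most that of a second, then its expected supremum is at most that of the second.
- **Gaussian singular values** [4]. For $n\ge S$, the singular values of an $n\times S$ standard Gaussian matrix lie within $\sqrt S+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

**Lemma 1.** *Let $0<\zeta\le1$. With probability at least $1-CS^2e^{-cN\zeta^2}$, for all $s,s'$,*
$$\big|\langle X^s,X^{s'}\rangle-\langle\eta^s,\eta^{s'}\rangle-\sigma_s^2\,1_{\{s=s'\}}\big|\le\zeta\sigma_s\sigma_{s'},\qquad|\langle Z^s,\mathbf 1\rangle|\le\zeta. \tag{3}$$

*Proof.* Given the biases, $\langle\eta^s/\sigma_s,Z^{s'}\rangle$ and $\langle Z^s,\mathbf 1\rangle$ are centered Gaussians with variance at most $\Gamma/N$. The variable $\langle Z^s,Z^{s'}\rangle-1_{\{s=s'\}}$ is an average of $N$ independent centered subexponential variables. Apply Gaussian tail bounds, Bernstein's inequality and a union bound. ∎

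## A. PROOF OF PROPERTY 1

We arrange the sources in levels. When the estimate is too high, the sources that report too high at one level look better than those that report too low at the level below. The level sizes are chosen so that this surplus sustains the error.

### A.1 The instance

Put $\alpha=1/\log S$, $q=p+\alpha$ and $\nu=(2+3p)/4$. Then $1<p<\nu<1+p/2<2$, and $q\le1+p/2$ for large $S$. Let $\Lambda\ge1$ be a constant to be fixed below, and let $J\le\sqrt S$ be a positive integer. Set $L_0=n_0=\lceil J^{2-p}\rceil$. For $1\le j\le J$, define
$$H_j=\Lambda J^2(j/J)^\nu,\qquad n_j=\Big\lceil\frac{qL_{j-1}+2H_j}{j-q/2}\Big\rceil,\qquad L_j=L_{j-1}+n_j. \tag{4}$$

Let $\Pi_j=\prod_{i=1}^j\frac{i+q/2}{i-q/2}$. The logarithm of the $i$-th factor is $q/i+O(i^{-2})$. Hence $\Pi_j\asymp(j+1)^q\asymp(j+1)^p$ for $0\le j\le J$. Since $H_j/j\ge J^{2-\nu}\ge1$, (4) gives
$$0\le\frac{L_j}{\Pi_j}-\frac{L_{j-1}}{\Pi_{j-1}}\le\frac{CH_j}{j^{1+p}}.$$
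Summing and using $\nu>p$, we obtain
$$L_j\ge cJ^{2-p}(j+1)^p\quad(0\le j\le J),\qquad L_j\le C_0\Lambda J^{2-p}j^p\quad(1\le j\le J), \tag{5}$$
with $c$ and $C_0\ge1$ independent of $\Lambda$. Take $J=\lfloor\sqrt{S/(2C_0\Lambda)}\rfloor$, so that $L_J\le S/2$. Put $n_{J+1}=S-L_J$.

Assign $n_j$ sources to level $j$, and write $\ell_s$ for the level of $s$. Each bias is $\eta^s=b_s\mathbf 1$.

- At level $0$, let $\sigma_s=\sigma_*$ and $b_s=0$.
- At level $j\ge1$, let $\sigma_s=j$ and $b_s=\gamma j\chi_s$, with independent uniform signs $\chi_s$.

Call a source *positive* if $b_s>0$ and *negative* if $b_s<0$.

Let $T_j=\sum_{1\le\ell_s\le j}\chi_s\ell_s$, with $T_0=0$. We need four events.

- **(E1)** $T_j\ge-H_j$ for $1\le j\le J$.
- **(E2)** $\sum_{\ell_s=J+1}\chi_s\ge(S+H_J)/(J+1)$.
- **(E3)** Every level $j\ge1$ has at least $4/\alpha$ positive sources.
- **(E4)** The bounds (3) hold with $\zeta=\alpha/(6(J+1))$.

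By (5), $\operatorname{Var}T_j\le C_0\Lambda J^4(j/J)^{2+p}$. Kolmogorov's maximal inequality on dyadic blocks shows that (E1) fails with probability at most
$$\frac C\Lambda\sum_{1\le2^i\le J}(2^i/J)^{2+p-2\nu}\le\frac C\Lambda.$$
Fix $\Lambda$ so that this is at most $1/2$. From now on, $J\asymp\sqrt S$.

The threshold in (E2) is at most $C\sqrt S$, and $n_{J+1}\ge S/2$. By the central limit theorem, (E2) has probability at least $c$. It is independent of (E1). Every level $j\ge1$ has at least $J^{2-\nu}$ sources, so (E3) fails with probability $o(1)$ by Hoeffding's inequality. Lemma 1 and the assumption on $N$ give the same for (E4).

Thus all four events hold with probability at least $c$. On them, $T_{J+1}\ge S$.

For (a), note that $n_0\ge cS^{1-p/2}$. If $m\le n_0$, then $\sigma_{(m)}\le1/S\le1/\epsilon_m$. Otherwise $\sigma_{(m)}=j\ge1$, and $m>L_{j-1}\ge cS(j/\sqrt S)^p$, so $j\le C/\epsilon_m$. For (b), we have $\mathbb E\|\bar X\|^2\le\Gamma(J+1)^2/S\le C$.

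### A.2 The invariant set

Assume (E1)–(E4). Put $b_*=\gamma q/2$. Since $\gamma p/2=\Gamma/(2\gamma)\ge1$ and $q<2$, we have $1\le b_*<\gamma$.

Let $\mathcal T$ be the set of points $\theta=\sum_sv_sX^s$, where $v$ is a probability vector satisfying
$$b(v):=\sum_sv_sb_s\ge b_*,\qquad v_s\ell_s\le\alpha/4\ \text{ for every negative }s. \tag{6}$$
The uniform vector satisfies (6), because $T_{J+1}\ge S$ and $(J+1)/S\le\alpha/4$. So $\bar X\in\mathcal T$. Every $\theta\in\mathcal T$ has
$$\|\theta\|\ge\langle\theta,\mathbf 1\rangle\ge b_*-\zeta(J+1)\ge1/2.$$
It remains to show that monotone runs stay in $\mathcal T$.

**Lemma 2.** *Let $\theta\in\mathcal T$. Every positive source of level at most $j+1$ is strictly closer to $\theta$ than every non-positive source of level $j$.*

*Proof.* Let $\phi_s=\|X^s-\theta\|^2-\|\theta\|^2$. By (E4),
$$\big|\phi_s-\big(b_s^2+\sigma_s^2-2b_sb(v)-2v_s\sigma_s^2\big)\big|\le3\zeta(J+1)\sigma_s=\alpha\sigma_s/2.$$
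Also $2\gamma b(v)\ge\gamma^2q\ge\Gamma+\alpha$. A positive source of level $i$ therefore has
$$\phi_s\le\Gamma i^2-(\Gamma+\alpha)i+\alpha i/2\le\Gamma i(i-1)-\alpha/2.$$
By (6), a negative source of level $j$ has
$$\phi_s\ge\Gamma j^2+(\Gamma+\alpha)j-\alpha j/2-\alpha j/2=\Gamma j(j+1).$$
A source of level $0$ has $\phi_s\ge-\sigma_*^2-\alpha\sigma_*/2>-\alpha/2$. The claim follows because $i(i-1)\le j(j+1)$ for $1\le i\le j+1$. ∎

Suppose $\theta^0,\dots,\theta^t\in\mathcal T$, and let $w=w^t$. By Lemma 2 and Definition 1, every positive source of level at most $j+1$ has at least the weight of every non-positive source of level $j$. We check that $w$ satisfies (6).

Let $s$ be negative of level $j$. By (E3), at least $4j/\alpha$ sources have weight at least $w_s$. So $w_sj\le\alpha/4$, which is the second condition.

For the first condition, write
$$b(w)-b_*=\int_0^1\sum_{s\in U_u}(b_s-b_*)\,du,\qquad U_u=\{s:w_s>u\}.$$
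The term $b_s-b_*$ is positive for positive sources and negative for all others. So the inner sum is nonnegative if $U_u$ has no non-positive source. Otherwise, let $j$ be the highest level of such a source in $U_u$. Then $U_u$ contains all positive sources of level at most $j+1$.

If $j\ge J$, then $U_u$ contains every positive source. The inner sum is then at least $\sum_s(b_s-b_*)=\gamma T_{J+1}-b_*S\ge0$.

If $j<J$, the inner sum is at least the sum over all sources of level at most $j$ together with the positive sources of level $j+1$. Divided by $\gamma$, this is
$$T_j-\frac q2L_j+\frac{j+1-q/2}{2}\Big(n_{j+1}+\frac{T_{j+1}-T_j}{j+1}\Big).$$
The terms involving $T$ form a convex combination of $T_j$ and $T_{j+1}$, which is at least $-H_{j+1}$ by (E1). The other terms total at least $H_{j+1}$ by (4).

Hence the inner sum is always nonnegative, and $\theta^{t+1}\in\mathcal T$. Induction proves (c). ∎

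## B. PROOF OF PROPERTY 2

Write $\epsilon=\epsilon_m=\kappa/\sqrt S$. Since $\epsilon^2\ge1/m$, the hypotheses let us assume that $m$ and $S$ exceed any given constant. In particular, $1<p_2\le p_1\le p\le2$.

By symmetry we may write $X^s=\chi_sy_s$, where $(y_s)$ has the law of $(X^s)$ and the $\chi_s$ are uniform signs, independent of each other and of $(y_s)$. Put $a_s=\|y_s\|$ and $\hat y_s=y_s/a_s$, and let $a_{(m)}$ be the $m$-th smallest $a_s$.

Apply Lemma 1 to $(y_s)$ with $\zeta=c_0/\log S$. With probability at least $1-\delta/3$,
$$a_s\le C\sigma_s,\qquad|\langle\hat y_s,\hat y_{s'}\rangle|\le\rho:=\frac{\gamma^2/\Gamma+\zeta}{1-\zeta}\quad(s\ne s'). \tag{7}$$
Here we used $a_s^2\ge(1-\zeta)(\|\eta^s\|^2+\sigma_s^2)$ and $\|\eta^s\|^2\le(\gamma^2/\Gamma)(\|\eta^s\|^2+\sigma_s^2)$.

The number $p\gamma^2/\Gamma$ equals $1$ for $\gamma>1$ and is below $1$ for $\gamma<1$. So for small $c_0$,
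$$1-\rho\ge\frac1{2\Gamma},\qquad1-\rho p_1\ge\frac c{\log S},\qquad1-\rho p_2\ge c. \tag{8}$$
Condition on any $(y_s)$ satisfying (7). Only the signs remain random.

Consider the update $M(\theta)$ from an arbitrary point $\theta$. If $s\ne s'$ are among its $m$ nearest sources, then
$$4r_{(m)}^2\ge\|X^s-X^{s'}\|^2\ge(1-\rho)(a_s^2+a_{s'}^2).$$
Hence $a_s\le3\sqrt\Gamma\,r_{(m)}$ and $\|\theta\|\le4\sqrt\Gamma\,r_{(m)}$. Also $r_{(m)}\le\|\theta\|+a_{(m)}$. The chosen scale therefore satisfies
$$4\max\{\|\theta\|,a_{(m)}\}\le\tau\le4K\max\{\|\theta\|,a_{(m)}\}. \tag{9}$$

For any $\tau\in2^{\mathbb Z}$ and $\|\theta\|\le\tau/4$, define
$$w_s^\pm=\omega\Big(\frac{\max\{\|y_s\mp\theta\|,\tau\}}{\kappa\tau}\Big),\qquad\bar w_s=\frac{w_s^++w_s^-}2,\qquad\tilde w_s=\frac{w_s^+-w_s^-}2,$$
and put $W=\sum_s\bar w_s$. At the chosen scale, source $s$ has weight $\bar w_s+\chi_s\tilde w_s$. Thus
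$$M(\theta)=\frac{\sum_s\tilde w_sy_s+\sum_s\chi_s\bar w_sy_s}{W+\sum_s\chi_s\tilde w_s}. \tag{10}$$

We also use the following quantities, which do not depend on $\theta$:
$$x_s=\frac{\max\{a_s,\tau\}}{\kappa\tau},\qquad D_\tau=S+\sum_sx_s^{-p_2},\qquad B_\tau^2=\sum_s\frac{\omega(x_s)^2a_s^2}{\tau^2},$$
$$\Psi_\tau=\sup_{\|\theta\|\le\tau/4}\Big\{\frac1\tau\Big\|\sum_s\chi_s\bar w_sy_s\Big\|+\Big|\sum_s\chi_s\tilde w_s\Big|\Big\}.$$
Three lemmas control (10). They are proved in B.1–B.3.

**Lemma 3.** *If $\tau\ge4\max\{\|\theta\|,a_{(m)}\}$, then $\|\sum_s\tilde w_sy_s\|\le(W-\Delta)\|\theta\|$ for some $\Delta$ with $c_1\max\{D_\tau,W/\log S\}\le\Delta\le W$.*

**Lemma 4.** *For every $\tau$ and $u\ge1$, $\ \mathbb P[\Psi_\tau>C_1B_\tau\sqrt u\,]\le e^{-u}$.*

**Lemma 5.** *Let $z_\tau=B_\tau^2/D_\tau^2$. Then $\sum_{\tau\in2^{\mathbb Z}}z_\tau^k\le(C_2\epsilon^2)^k$, where $k\ge1$ is a constant if $\gamma>1$, and $k=\log S$ if $\gamma<1$.*

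Put $c_2=c_1/(16K)$, $c_3=(c_2/C_1)^2$ and $\bar z=C_2\epsilon^2$. Lemma 5 gives $z_\tau\le\bar z$, and the hypotheses give $c_3/\bar z\ge\max\{k,\log(3/\delta)\}$. The function $z^{-k}e^{-c_3/z}$ increases on $(0,c_3/k]$. By Lemmas 4 and 5,
$$\mathbb P[\Psi_\tau>c_2D_\tau\text{ for some }\tau]\le\sum_\tau e^{-c_3/z_\tau}\le e^{-c_3/\bar z}\sum_\tau(z_\tau/\bar z)^k\le\delta/3.$$
At most $C$ scales lie in $[4a_{(m)},4Ka_{(m)}]$. By Lemma 4, with probability at least $1-\delta/3$, each of them also satisfies $\Psi_\tau\le C\epsilon\sqrt{\log(1/\delta)}\,D_\tau$.

Assume both bounds on $\Psi_\tau$, and take any $\theta$ with its chosen scale $\tau$. Then $\Psi_\tau\le\Delta/(16K)$. There are two cases in (9).

- If $\|\theta\|\ge a_{(m)}$, then $\tau\Psi_\tau\le\Delta\|\theta\|/4$.
- Otherwise, $\tau\Psi_\tau\le\Delta R$, where $R=Ca_{(m)}\epsilon\sqrt{\log(1/\delta)}$.

In both cases, (10) gives
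$$\|M(\theta)\|\le\frac{(W-\frac34\Delta)\|\theta\|+\Delta R}{W-\Delta/4}=(1-\vartheta)\|\theta\|+2\vartheta R,\qquad\vartheta=\frac{\Delta/2}{W-\Delta/4}.$$
Since $c/\log S\le\vartheta\le1$,
$$(\|M(\theta)\|-2R)_+\le(1-c/\log S)\,(\|\theta\|-2R)_+.$$
Iterating and using $a_{(m)}\le C\sigma_{(m)}$ proves (2). ∎

### B.1 Proof of Lemma 3

For $i=1,2$, let $g_i(r)=(\max\{r,\tau\}/(\kappa\tau))^{-p_i}$. Let $r\le r'$ be the two distances $\|y_s\mp\theta\|$, and put $\bar g_{i,s}=(g_i(r)+g_i(r'))/2$.

We have $1\le g_i(r)/g_i(r')\le(r'/r)^{p_i}$. Since $\tanh$ is concave on $[0,\infty)$ and $p_i\ge1$,
$$0\le\frac{g_i(r)-g_i(r')}{g_i(r)+g_i(r')}\le\tanh\Big(\frac{p_i}2\log\frac{r'}r\Big)\le p_i\frac{r'-r}{r'+r}\le p_i\frac{|\langle y_s,\theta\rangle|}{a_s^2}.$$
For $r=0$, read $\tanh\infty=1$. The last step uses $r'^2-r^2=4|\langle y_s,\theta\rangle|$ and $r+r'\ge2a_s$. It follows that
$$\tilde w_sy_s=\alpha_s\langle\hat y_s,\theta\rangle\hat y_s,\qquad0\le\alpha_s\le p_1\bar g_{1,s}+p_2\bar g_{2,s}\le2\omega_0,$$
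where $\omega_0=\omega(1/\kappa)$.

At least $m$ sources have $a_s\le\tau/4$. For these, $w_s^\pm=\omega_0$, and we take $\alpha_s=0$. With $W_i=\sum_s\bar g_{i,s}$, we get $W=W_1+W_2$ and
$$\sum_s\alpha_s\le p_1W_1+p_2W_2-m\omega_0.$$

The positive semidefinite operator $\sum_s\alpha_s\langle\hat y_s,\cdot\rangle\hat y_s$ has the same nonzero eigenvalues as the matrix $(\langle\hat y_s,\hat y_{s'}\rangle\alpha_{s'})_{s,s'}$. By (7), the absolute row sums of this matrix are at most $2\omega_0+\rho\sum_s\alpha_s$. Define $\Delta$ by setting this bound equal to $W-\Delta$. Then
$$\Delta\ge(1-\rho p_1)W_1+(1-\rho p_2)W_2+(\rho m-2)\omega_0.$$
Since $\|\theta\|\le\tau/4$, we have $W_2\ge c\sum_sx_s^{-p_2}$. Also $\rho m-2\ge cm$ and $m\omega_0\ge m\kappa^{p_1}\ge S/e$. Now (8) gives both lower bounds on $\Delta$. ∎

### B.2 Proof of Lemma 4

Rescale so that $\tau=1$, and put $\lambda_s=\omega(x_s)a_s$. For $\|\theta\|\le1/4$ and $\|v\|\le1$, let
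$$f_s(\theta,v)=\bar w_s(\theta)\langle y_s,v\rangle+\tilde w_s(\theta).$$
As $\bar w_s$ is even in $\theta$ and $\tilde w_s$ is odd, $\Psi_\tau=\sup_{\theta,v}\sum_s\chi_sf_s(\theta,v)$.

If $a_s\le3/4$, then $w_s^\pm=\omega(x_s)$ for all such $\theta$. Otherwise $w_s^\pm\le C\omega(x_s)$, and $w_s^\pm$ is a function of
$$\|y_s\mp\theta\|^2=a_s^2\mp2a_s\langle\hat y_s,\theta\rangle+\|\theta\|^2$$
with Lipschitz constant at most $C\omega(x_s)/a_s^2$ on the relevant interval. In both cases,
$$|f_s(\theta,v)-f_s(\theta',v')|\le C\lambda_s\Big(|\langle\hat y_s,\theta-\theta'\rangle|+|\langle\hat y_s,v-v'\rangle|+\big|\|\theta\|^2-\|\theta'\|^2\big|\Big).$$

By Jensen's inequality, $\mathbb E\Psi_\tau$ is at most $\sqrt{\pi/2}$ times the expected supremum with the signs replaced by standard Gaussians. Apply Sudakov–Fernique with the comparison process
$$C\Big(\Big\langle\sum_s\mathsf g_s\lambda_s\hat y_s,\theta\Big\rangle+\Big\langle\sum_s\mathsf g'_s\lambda_s\hat y_s,v\Big\rangle+\mathsf g''B_\tau\|\theta\|^2\Big),$$
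where $\mathsf g_s,\mathsf g_s',\mathsf g''$ are independent standard Gaussians. Since $\sum_s\lambda_s^2=B_\tau^2$, this gives $\mathbb E\Psi_\tau\le CB_\tau$.

Finally, $f_s(0,0)=0$, so $|f_s|\le C\lambda_s$. Bounded differences gives the tail bound. ∎

### B.3 Proof of Lemma 5

Let $\xi_s=a_s/(\kappa\tau)$, so that $x_s=\max\{\xi_s,1/\kappa\}$. Since $D_\tau\ge S$,
$$z_\tau\le\epsilon^2\sum_s\frac{\omega(x_s)^2\xi_s^2}{D_\tau}. \tag{11}$$

*Case $\gamma<1$.* Here $\omega(x_s)^2\xi_s^2\le4x_s^{-2}$, so $z_\tau\le4\epsilon^2$. For fixed $s$, the terms $\omega(x_s)^2\xi_s^2$ decay geometrically on both sides of $\tau\asymp a_s$. Their sum over $\tau$ is at most $C\kappa^2\le CS$. Hence $\sum_\tau z_\tau\le CS\epsilon^2$, and $\sum_\tau z_\tau^k\le CS(4\epsilon^2)^k$. This proves the claim for $k=\log S$.

*Case $\gamma>1$.* Put $d=(2-p)^2$ and $k=2p_2/d$. Note that $p_2=2p-2+d$. For $i\in\mathbb Z$, let $f_{\tau,i}$ be the fraction of sources with $2^{i-1}<\xi_s\le2^i$. Then $\sum_\tau f_{\tau,i}=1$ for each $i$. We bound the contribution of one such group to the sum in (11), writing $f=f_{\tau,i}$.

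If $i\ge1$, then $\omega(x_s)\le2\xi_s^{-p_2}$. The contribution is at most $Cf\,2^{-2(p_2-1)i}$.

If $i\le0$, put $x=\max\{2^i,1/\kappa\}$. Then $\omega(x_s)\le Cx^{-p}$ and $D_\tau\ge S(1+fx^{-p_2})$. Using $u/(1+u)\le u^{1/k}$, we bound the contribution by
$$C\,4^ix^{p_2-2p}\frac{fx^{-p_2}}{1+fx^{-p_2}}\le Cf^{1/k}\,4^ix^{-2+d/2}\le Cf^{1/k}\,2^{id/2}.$$

Thus $z_\tau\le C\epsilon^2\sum_i2^{-c|i|}f_{\tau,i}^{1/k}$. Minkowski's inequality in $\ell_k$ finishes the proof. ∎

## C. PROOF OF PROPERTY 3

Order the sources so that $\sigma_1\le\dots\le\sigma_S$. Put $P=\sum_{s\ge2}\sigma_s^{-2}$, and let $G=(\langle X^s,X^{s'}\rangle)_{s,s'}$.

Given the biases, project the claims onto an $(N-S)$-dimensional subspace orthogonal to all of them. Only Gaussian noise remains. The singular value bounds, applied to the projected and the unprojected noise, show that with probability at least $1-\delta/2$,
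$$G\succeq\tfrac14\operatorname{diag}(\sigma_s^2),\qquad\|X^s\|\le(\gamma+2)\sigma_s\ \text{ for all }s. \tag{12}$$
This event and the diagonal of $G^{-1}$ are unchanged when any $X^s$ changes sign. As in Appendix B, write $X^s=\chi_sy_s$ and condition on any $(y_s)$ satisfying (12).

By definition, $h_s^2=\min\{v^\top Gv:\ \mathbf 1^\top v=0,\ v_s=1\}$. So $h_s^{-2}$ is the squared Euclidean length of the $s$-th column of $G^{-1/2}$ after projection orthogonal to $G^{-1/2}\mathbf 1$. That is,
$$h_s^{-2}=(G^{-1})_{ss}-u_s,\qquad u_s=\frac{(G^{-1}\mathbf 1)_s^2}{\mathbf 1^\top G^{-1}\mathbf 1}.$$
Applying (12) to $v=G^{-1}\mathbf 1$ gives $\sum_s\sigma_s^2u_s\le4$. Split the numerator of $\hat\mu$ as
$$h_1^{-2}X^1+\sum_{s\ge2}\chi_s(G^{-1})_{ss}\,y_s-\sum_{s\ge2}u_sX^s.$$

- By (12) and Cauchy–Schwarz, $h_1^2\ge\frac14(\sigma_1^2+1/P)\ge\sigma_1/(2\sqrt P)$. So the first term has norm at most $C\sqrt P$.
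- Since $(G^{-1})_{ss}\le4\sigma_s^{-2}$, the second term is a randomly signed sum of fixed vectors whose squared norms total at most $CP$. Its expected norm is at most $C\sqrt P$. By bounded differences, its norm is at most $C\sqrt{P\log(1/\delta)}$ with probability at least $1-\delta/2$.
- The third term has norm at most $C\sum_{s\ge2}u_s\sigma_s\le C/\sigma_2\le C\sqrt P$.

Finally, $h_s\le\|X^s-X^1\|\le C\sigma_s$ for $s\ge2$. So the denominator of $\hat\mu$ is at least $cP$, and the claim follows. ∎

## D. PROOF OF THEOREM 1

If $\sigma_{(m)}\le1$, then $\sum_{s\ge2}\sigma_{(s)}^{-2}\ge m-1$. Property 3 gives $R_{\rm all}(m)\le C/m$.

For the converse, take unbiased sources, $m$ with noise level $1$ and the rest with noise level $\sqrt S$. Under the prior $\mu\sim\mathrm{Normal}(0,I_N)$, the posterior is a spherical Gaussian with coordinate variance at least $1/(m+2)$. Every ball of radius $c/\sqrt m$ has posterior mass at most $1/2$. Hence $R_{\rm mon}(m)\ge R_{\rm all}(m)\ge c/m$.

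Next, $\epsilon_m^2=1/m$ for $\gamma<1$. For $\gamma>1$,
$$\epsilon_m^2=\frac1m\Big(\frac Sm\Big)^{\frac{\gamma^2-1}{\gamma^2+1}}=\Big(\frac{S^{1-p/2}}m\Big)^{2/p},\qquad 1-\frac p2=\frac{1-\gamma^{-2}}2.$$
So Property 2 applies in cases 1 and 2. Start Algorithm 1 at $\bar X$, and let $\tau_0$ be its first scale. By (9), $\|\bar X-\mu\|\le\tau_0$. Stopping after $\lceil C\log S\,\log(2+\tau_0/\epsilon_m)\rceil$ rounds gives $R_{\rm mon}(m)\le C\epsilon_m^2$.

Finally, let $\gamma>1$, and take $\delta$ below the probability in Property 1(c). Rescale that model by $1/\sigma_{(m)}$, which maps monotone runs to monotone runs. This gives
$$R_{\rm mon}(m)\ge\frac1{4\sigma_{(m)}^2}\ge c\,\epsilon_m^2.$$
If $m\le cS^{1-p/2}$, then $\sigma_{(m)}=\sigma_*$. Letting $\sigma_*\to0$ gives $R_{\rm mon}(m)=\infty$. ∎
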